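Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A MAXIMUM PRINCIPLE WITH LIE BRACKETS AND FIRST-ORDER TIME OPTIMALITY

This note continues the work of V. G. Boltyanskii ⁽¹⁾, who proved Pontryagin's maximum principle for time-optimal problems with a right-hand side of class $C^1$ in the state and an arbitrary topological space of controls. For the same systems we derive a stronger conclusion from a weaker hypothesis. The adjoint vector can be chosen so that it also annihilates a space of **Lie brackets**, of unrestricted length, which is determined by first derivatives alone. For this the trajectory need only be optimal to first order in the uniform metric (Theorem 2).

Unlike the classical principle, the strengthened one has a converse. If the control domain is compact and there are no abnormal multipliers, it is **necessary and sufficient** for first-order optimality (Theorem 3). For a simple arc with a continuous control, under further pointwise assumptions, it even gives true local optimality in a system having the same values and Jacobians along the arc (Theorem 4).

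Consider in $X=\mathbb R^n$ the system

$$\dot x=f(x,u),\qquad u\in U, \tag{1}$$

where $U$ is a topological space and $f$, $\partial f/\partial x$ are continuous on $X\times U$. Let $x(t)$, $0\le t\le T$, be a trajectory leading from $x_0$ to $x_1$. Fix a closed ball $N$ containing it in its interior. Let $\mathcal F$ be the closed convex hull of the fields $f_u=f(\cdot,u)$ in the separable Banach space $C^1(N)$. We write covectors as rows and put $[g,g']=Dg'\,g-Dg\,g'$.

A *generalized control* is a measurable map $t\mapsto G_t\in\mathcal F$ with relatively compact range. Denote by $\mathcal G$ the set of generalized controls that generate our trajectory, that is, $G_t(x(t))=\dot x(t)$ almost everywhere. A piecewise continuous control $u(t)$ generating $x(t)$ gives the element $G_t=f_{u(t)}$. We assume only that $\mathcal G$ is nonempty, so sliding regimes are included.

For a trajectory $\xi(t)$, $0\le t\le T'$, with $\xi(0)=x_0$ and $T'<T$, put

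$$\rho(\xi)=T-T'+\max_{t\le T'}|\xi(t)-x(t)|.$$

We call $x(t)$ **optimal to first order** if, for every $c>0$, all trajectories of piecewise constant controls that reach $x_1$ with sufficiently small $\rho(\xi)$ satisfy $T-T'\le c\rho(\xi)$. Every optimal or locally optimal trajectory has this property.

Let $G\in\mathcal G$. A **variation** of $G$ is a map $h$ such that $G+h$ is a generalized control. It is *two-sided* if $-h$ is a variation too. Define the matrix $\Phi$ by $\dot\Phi=-\Phi\,DG_t(x(t))$, $\Phi(T)=I$. The *extended cone of attainability* $K(G)$ is the convex cone generated by the vectors

$$v_0=-\int_0^T\Phi\dot x\,dt,\qquad \int_0^T\Phi q\,dt,\qquad \int_0^T\Phi[h,h']\,dt. \tag{2}$$

Here $q$ is any variation, $h,h'$ are any two-sided variations, and the fields are evaluated at $x(t)$. The first two kinds of vectors are the integral form of those used in ⁽¹⁾. Brackets are usually regarded as second-order effects, but we shall see that they are of first order relative to $\rho$.

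**Theorem 1.** *If $K(G)=X$ for some $G\in\mathcal G$, then $x(t)$ is not optimal to first order.*

*Proof.* Express $-v_0$, the basis vectors and their negatives through the generators (2). We obtain finitely many variations $q_j$, two-sided pairs $h_i,h_i'$, and continuous functions $\mu(z)\ge1$, $\mu_j(z)\ge0$, $\lambda_i(z)\ge0$ on the ball $|z|\le1$, such that

$$z=\mu v_0+\sum_j\mu_j\int\Phi q_j\,dt+\sum_i\lambda_i\int\Phi[h_i,h_i']\,dt.$$

For a time-dependent field $h$ put $b_h=\Phi h_t(x(t))$ and $B_h=\Phi\,Dh_t(x(t))\,\Phi^{-1}$. Then $\Phi[h,h']=B_{h'}b_h-B_hb_{h'}$.

Divide $[0,T]$ into equal cells of length $\varepsilon$, and let $s\in[0,1]$ be the normalized time in a cell. Assign to the indices $i$ disjoint sets of $n+1$ positive integers. On each cell put

$$p_i=\alpha_ih_i+\beta_ih_i',\qquad \alpha_i=\sum_\nu\gamma_\nu\cos2\pi\nu s,\qquad \beta_i=\sum_\nu\gamma_\nu\sin2\pi\nu s,$$

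where $\nu$ runs over the $i$-th set. Choose the $\gamma_\nu$, separately on each cell, so that the integral of $b_{p_i}$ over the cell is zero. These are $n$ homogeneous equations in $n+1$ unknowns, so we may also require $\sum\gamma_\nu^2/(4\pi\nu)=1$.

The functions $\alpha_i,\beta_i$ are then uniformly bounded and have mean zero. For the pairing $\langle a,a'\rangle=\int_0^1a(s)\int_0^sa'(r)\,dr\,ds$ we have

$$\langle\beta_i,\alpha_i\rangle=1,\qquad\langle\alpha_i,\beta_i\rangle=-1, \tag{3}$$

and all other pairings of these functions vanish.

Set

$$G^z=G+\delta\sum\sqrt{\lambda_i}\,p_i+\delta^2\varepsilon\sum\mu_jq_j,\qquad \sigma=\delta^2\varepsilon\mu.$$

Fix $\delta>0$ so small that $G^z_t$ is always a convex combination of $G$, $G\pm h_i$, $G\pm h_i'$, $G+q_j$. Let $\dot\xi=(1-\sigma)G_t^z(\xi)$, $\xi(0)=x_0$. With $h=(1-\sigma)G^z-G$ and $Y=\Phi(\xi-x)$ we have

$$\dot Y=b_h+B_hY+o(|Y|).$$

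All estimates are uniform in $t$ and $z$, because the fields range in a compact subset of $C^1(N)$.

The function $y(t)=\delta\sum\sqrt{\lambda_i}\int_0^tb_{p_i}$ vanishes at the ends of the cells and is therefore $O(\varepsilon)$. By Gronwall's inequality, $w=Y-y$ and $\dot w$ are $O(\varepsilon)$ as well. Replacing $b_{h_i},B_{h_i},b_{h_i'},B_{h_i'}$ by their cell averages changes them by $o(1)$ in $L^1$. Hence $\int_0^tB_h=o(1)$, and integration by parts gives $\int_0^T B_hw\,dt=o(\varepsilon)$. On each cell, $y$ is an integral over part of that cell only. The same replacement and (3) therefore give

$$\int_0^TB_hy\,dt=\delta^2\varepsilon\sum\lambda_i\int_0^T\Phi[h_i,h_i']\,dt+o(\varepsilon).$$

Adding $\int_0^T b_h\,dt$, we obtain $\xi(T)=x_1+\delta^2\varepsilon z+o(\varepsilon)$.

Now fix a small $\varepsilon$. Approximate each of the finitely many generalized controls above, uniformly, by a finitely valued map into the convex hull of the $f_u$. With an arbitrarily small change in the solutions, this replaces $G^z$ by a finite convex combination $\sum c_\nu(z,t)f_{u_\nu}$ whose weights are continuous in $z$, uniformly in $t$. On each interval of a fine partition, apply the controls $u_\nu$ in turn for the times $\int c_\nu\,dt$. By Gamkrelidze's approximation lemma ⁽²⁾, the resulting solutions depend continuously on $z$ and converge, uniformly in $t$ and $z$, to those of the convex combination.

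We thus obtain solutions of $\dot\xi=(1-\sigma)f(\xi,u)$, with piecewise constant controls, that lie within $O(\varepsilon)$ of $x(t)$. Their endpoint $\Theta(z)$ is continuous and satisfies $|\Theta(z)-x_1-\delta^2\varepsilon z|\le\delta^2\varepsilon$. By Brouwer's theorem the map $z\mapsto z-(\Theta(z)-x_1)/(\delta^2\varepsilon)$ has a fixed point, and there $\Theta(z)=x_1$. A linear change of time removes the factor $1-\sigma$. It gives a trajectory of (1) with $T-T'\ge\delta^2T\varepsilon$ and $\rho=O(\varepsilon)$. The theorem is proved.

We now describe the brackets that enter the maximum principle. Let $\mathcal F(t)$ consist of the fields $g\in\mathcal F$ for which

$$\dot x(t)=\lambda g(x(t))+(1-\lambda)g'(x(t))\quad\text{with some }g'\in\mathcal F,\ 0<\lambda<1. \tag{4}$$

Equivalently, $g(x(t))$ belongs to the smallest face of the convexified velocity set that contains $\dot x(t)$. Let $E(t)$ be the linear span of the differences of fields from $\mathcal F(t)$. Put

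$$W_0(t)=\operatorname{span}\{e(x(t)),\ [e,e'](x(t)):\ e,e'\in E(t)\},$$

$$\mathcal Z(t)=\{De(x(t)):\ e\in E(t),\ e(x(t))=0\}.$$

Finally, let $W(t)$ be the smallest subspace that contains $W_0(t)$ and is invariant under the matrices of $\mathcal Z(t)$.

Only first derivatives occur in this definition. If the fields happen to be smooth, $W(t)$ contains the values of all brackets $[d_1,[d_2,\dots,[d_k,[e,e']]\dots]]$ of fields from $E(t)$ in which $d_1,\dots,d_k$ vanish at $x(t)$.

The adjoint equation of a control $G\in\mathcal G$ is

$$\dot\psi=-\psi\,DG_t(x(t)). \tag{5}$$

**Lemma.** *Every $G\in\mathcal G$ can be approximated uniformly by controls $\tilde G\in\mathcal G$ with the following property: if a solution $\psi$ of the adjoint equation of $\tilde G$ has $\psi(T)$ nonpositive on $K(\tilde G)$, then $\psi(t)W(t)=0$ almost everywhere.*

*Proof.* We use the Jankov–von Neumann selection theorem ⁽³⁾: an analytic subset of the product of an interval and a Polish space has a Lebesgue measurable section over its projection. By the *jet* of a field we mean its value and Jacobian at $x(t)$.

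Let $m=n^2+n+1$. Select successively measurable triples $g_i,g_i',\lambda_i$, $i=1,\dots,m$, satisfying (4). Whenever possible, take the jet of $g_i$ outside the affine hull of the preceding ones. Put

$$\bar g=\frac1m\sum\bigl(\lambda_ig_i+(1-\lambda_i)g_i'\bigr),\qquad e_i=\frac{\lambda_i}{m}(g_i-\bar g).$$

Then $\bar g(x(t))=\dot x(t)$, $\bar g\pm e_i\in\mathcal F$, and the jets of the $e_i$ span those of $E(t)$.

Let $(P_{ij}(t))$ be the orthogonal projector of $\mathbb R^m$ onto the kernel of $c\mapsto\sum c_ie_i(x(t))$, and put $d_j=m^{-1}\sum_iP_{ij}e_i$. Then $\bar g\pm d_j\in\mathcal F$, $d_j(x(t))=0$, and the Jacobians $Z_j$ of the $d_j$ span $\mathcal Z(t)$. Thus $W(t)$ is spanned by the countably many functions

$$w=Z_{j_1}\cdots Z_{j_k}e_i,\qquad w=Z_{j_1}\cdots Z_{j_k}[e_i,e_l],\qquad k\ge0. \tag{6}$$

By Lusin's theorem, almost all of $[0,T]$ is covered by countably many compact sets $S$ on which $G,\bar g,e_i,d_j$ are continuous. We may assume that every nonempty relatively open subset of $S$ has positive measure. Choose a countable dense subset in each $S$. Enumerate as $h_1,h_2,\dots$ all the variations

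$$\mathbf 1_{S\cap[t',t'']}\,(\bar g\pm d_j-G),$$

where $t'<t''$ belong to the dense subset of $S$. Put

$$\tilde G=G+\sum a_kh_k,\qquad 0\le a_k\le\kappa_k.$$

Take $\kappa_k>0$ with $\sum\kappa_k\le1$ and with $\sum\kappa_k\sup_t\|h_k\|$ as small as desired. Then $\tilde G\in\mathcal G$. Give the set of parameters $a$ the product of the normalized Lebesgue measures.

We claim that, for almost every $a$, **every** solution $\psi$ of the adjoint equation of $\tilde G$ satisfies

$$\psi w=0\ \text{on }S\quad\Longrightarrow\quad\psi Z_jw=0\ \text{on }S \tag{7}$$

for all $S$, all $j$ and all functions (6).

Suppose that $\psi w=0$ on $S$ but $\psi Z_jw\ne0$ at some $\tau\in S$. For one of the two signs, the Jacobian $C$ of $\bar g\pm d_j-G$ satisfies $\psi Cw\ne0$ at $\tau$. Choose points $t_0<\dots<t_{n+1}$ of the dense subset, near $\tau$, such that all the sets $S\cap[t_{i-1},t_i]$ have positive measure. Let $a'\in\mathbb R^{n+1}$ be the parameters belonging to these intervals, this $j$ and this sign, and freeze the other parameters.

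The numbers $\psi(t_i)w(t_i)$, $1\le i\le n+1$, are smooth functions of $(\psi(0),a')$ and vanish at the point considered. Their Jacobian matrix with respect to $a'$ is triangular. Its diagonal entries are

$$-\int_{S\cap[t_{i-1},t_i]}\psi(t)C(t)\Phi(t)^{-1}\Phi(t_i)w(t_i)\,dt,$$

where $\Phi$ belongs to $\tilde G$. They are nonzero if the points are close enough to $\tau$.

The zeros of these $n+1$ functions at which this matrix is nonsingular form an $n$-dimensional manifold. Its projection to the $(n+1)$-dimensional space of $a'$ has measure zero. The corresponding set of full parameters $a$ is $\sigma$-compact, and by Fubini's theorem it is null. There are only countably many choices of $S,w,j$, the sign and the points $t_i$, so the claim follows.

Take an $a$ for which (7) holds and all $a_k$ are positive. On $S\cap[t',t'']$ the convex combination $\tilde G$ contains $\bar g$ with a fixed positive weight. Hence small multiples of $\mathbf 1_Be_i$ are two-sided variations of $\tilde G$ for every measurable $B\subset S\cap[t',t'']$. If $\psi(T)$ is nonpositive on $K(\tilde G)$, then

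$$\int_B\psi e_i\,dt=\int_B\psi[e_i,e_l]\,dt=0.$$

By continuity both integrands vanish everywhere on $S$. Induction using (7) gives $\psi w=0$ on $S$ for all functions (6). The lemma is proved.

Put $H(x,\psi,u)=\psi f(x,u)$.

**Theorem 2 (maximum principle with brackets).** *Let $x(t)$ be optimal to first order. Then for every $G\in\mathcal G$ equation (5) has a nonzero solution such that, for almost all $t$,*

$$\psi(t)\dot x(t)=\sup_{u\in U}H(x(t),\psi(t),u)=\mathrm{const}\ge0, \tag{8}$$

$$\psi(t)W(t)=0. \tag{9}$$

*Proof.* Take $\tilde G$ from the lemma. By Theorem 1, the convex cone $K(\tilde G)$ differs from $X$, so some unit covector is nonpositive on it. Use this covector as $\psi(T)$ in the adjoint equation of $\tilde G$. Then (9) holds.

Next use the variations $\mathbf 1_B(f_u-\tilde G)$, with $f_u$ in a countable dense subset of $\{f_u:u\in U\}$. They give the first equality in (8) almost everywhere. The vector $v_0$ gives $\int\psi\dot x\,dt\ge0$. Let $\tilde G$ tend to $G$. A subsequence of the functions $\psi$ converges uniformly to a nonzero solution of (5), and these three relations persist.

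It remains to prove constancy. Let $M(t)$ be the maximum of $\psi(t)g(x(t))$ over $g$ in the closure of the range of $G$. This function is Lipschitz and equals $\psi\dot x$ almost everywhere. For almost every $t$, the function $t'\mapsto\psi(t')G_t(x(t'))$ touches $M$ from below at $t'=t$, and by (5) its derivative there is zero. Hence $\dot M=0$ almost everywhere. The theorem is proved.

We call a nonzero solution of (5), (8), (9) a *multiplier* of $G$, and denote the constant in (8) by $H$. The multiplier is *abnormal* if $H=0$. For a piecewise continuous control, (8) extends by continuity to all $t$, with one-sided values at the jumps. Theorem 2 therefore contains Theorems 2 and 3 of ⁽¹⁾.

The part of (9) concerning brackets of length two is a form of Goh's condition ⁽⁴⁾. That condition is classically derived from the second variation; see Agrachev and Sarychev ⁽⁵⁾, and Frankowska and Tonon ⁽⁶⁾ for control sets that are polytopes or of class $C^2$. The closest results with little smoothness are those of Angrisani and Rampazzo ⁽⁷⁾. They concern minimizers of systems affine in the control, with interior or "balanced" control values. Longer brackets appear in ⁽⁸⁾ for unbounded controls and correspondingly smoother fields. Theorem 2 requires no structure on $U$, no second derivatives, and only first-order optimality.

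The long brackets carry information even for polynomial systems. Take $|u_i|\le1$ and

$$\dot y_1=u_1,\quad\dot y_2=u_2,\quad\dot w_1=y_1u_2,\quad\dot w_{j+1}=u_3w_j\ \ (j<k),\quad\dot v=1+u_3w_k-y_1^2-y_2^2.$$

Consider the process $u=0$, $y=0$, $w=0$, $v=t$. The covector $\psi=dv$ satisfies (5) and (8), and its second variation is nonpositive. It annihilates all brackets of the three control fields of length at most $k+1$, as one sees by giving $y_i,w_j,v$ the weights $1,j+1,k+2$. Nevertheless $W(t)=X$, so the process is not optimal.

On the other hand, $W(t)$ cannot be replaced by the span of all brackets. For $\dot y_1=u_1$, $\dot y_2=u_2$, $\dot v=1+y_1^2(u_2-1)$, $|u_i|\le1$, the process $y=0$, $v=t$ is optimal, although the control fields and their brackets of length at most three span $X$.

We turn to the converse of Theorem 2. Some exclusion of abnormal multipliers is unavoidable, since adding the equation $\dot x^{n+1}=0$ supplies one to every trajectory.

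**Theorem 3.** *Let $U$ be compact, and suppose that no $G\in\mathcal G$ has an abnormal multiplier. Then $x(t)$ is optimal to first order if and only if every $G\in\mathcal G$ has a multiplier. In that case first-order optimality also holds with respect to trajectories of generalized controls.*

*Proof.* Necessity is Theorem 2. For sufficiency, note that $\mathcal F$ is now compact. Let $J(t)$ be the set of pairs

$$\bigl(g(x(t))-\dot x(t),\ Dg(x(t))\bigr),\qquad g\in\mathcal F.$$

Let $J_0(t)$ be its part corresponding to $g\in\mathcal F(t)$, and let $\mathcal A(t)=\{A:(0,A)\in J(t)\}$. These sets are compact, convex and uniformly bounded. They depend measurably on $t$, since their graphs are analytic after removal of a null set of instants.

By the selection theorem, every measurable selection of $\mathcal A$ is the Jacobian of some $G\in\mathcal G$. These selections form a weakly compact set. Consequently the multipliers of all $G\in\mathcal G$, normalized by $|\psi(T)|=1$, are uniformly Lipschitz and form a compact set. On this set $H\ge c_0>0$.

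Suppose that a sequence of trajectories $\xi$ of generalized controls reaches $x_1$ with $\varepsilon=\rho(\xi)\to0$ and $T-T'\ge c\varepsilon$, $c>0$. Rescale time to $[0,T]$, so that $\dot\xi=(1-\sigma)g_t(\xi)$ with $c\varepsilon\le\sigma T\le\varepsilon$. Let $j(t)=(b(t),A(t))\in J(t)$ be the pair corresponding to $g_t$. The functions $y=(\xi-x)/\varepsilon$ are uniformly bounded, vanish at $0$ and $T$, and satisfy

$$\dot y=\frac{1-\sigma}{\varepsilon}\,b+Ay-\frac\sigma\varepsilon\,\dot x+o(1). \tag{10}$$

In particular $b=\varepsilon\dot y+O(\varepsilon)$, so the integral of $b$ over any interval is $O(\varepsilon)$.

By the fundamental theorem on Young measures ⁽⁹⁾, there are probability measures $\nu_t$ on $J(t)$ such that, along a subsequence, $\int\varphi(t,j(t))\,dt\to\iint\varphi\,d\nu_t\,dt$ for every bounded Carathéodory function $\varphi$. The mean of $b$ with respect to $\nu_t$ is zero. A probability measure on a finite-dimensional compact convex set is concentrated on the smallest face containing its barycenter. Hence $\nu_t$ is concentrated on $J_0(t)$, and

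$$\int_0^T\operatorname{dist}(j(t),J_0(t))\,dt\to0. \tag{11}$$

Divide $[0,T]$ into equal cells of length $\ell=M\varepsilon$, and let $I(\tau)$ be the cell containing $\tau$. Put

$$r(\tau)=\frac1\ell\int_{I(\tau)}\operatorname{dist}(j(t),J_0(\tau))\,dt.$$

By (11) and Lebesgue's differentiation theorem for the map $J_0$, we have $\int r\,d\tau\to0$ whenever $\ell\to0$. We may therefore let $M\to\infty$ so slowly that $M(\varepsilon+\int r\,d\tau)\to0$. Passing to a subsequence, we may also assume that $r\to0$ almost everywhere.

Let $(\bar b,\bar A)(\tau)$ be the average of $j$ over $I(\tau)$. It lies within $r(\tau)$ of $J(\tau)$, and $\bar b=O(1/M)$. Let $A^*(\tau)$ be the point of $\mathcal A(\tau)$ nearest to $\bar A(\tau)$. By compactness of $J(\tau)$, the distance $d=|\bar A-A^*|$ tends to zero almost everywhere, and hence in $L^1$. Choose $G\in\mathcal G$ with Jacobian $A^*$, and a normalized multiplier $\psi$ of $G$. We shall prove that

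$$\int_0^T\psi(A-A^*)y\,dt\to0. \tag{12}$$

Fix a $\tau$ at which (9) holds, and write $I(\tau)=[t',t'']$. Let $(\tilde b,\tilde A)(t)$ be the point of $J_0(\tau)$ nearest to $j(t)$, and put

$$Y(t)=\frac1\varepsilon\int_{t'}^t\tilde b,\qquad P(t)=\int_{t'}^t\bigl(\tilde A-A^*(\tau)\bigr).$$

On this cell $y=y(t')+Y+O(M(r(\tau)+\varepsilon))$. Moreover $|P(t'')|\le\ell(d(\tau)+r(\tau))$.

Both $(\varepsilon\dot Y,\dot P)$ and $(\varepsilon Y,P)$ are jets of fields from $E(\tau)$. Condition (9) therefore gives $\psi(\tau)\dot PY=\psi(\tau)P\dot Y$. Consequently

$$\psi(\tau)\int_{t'}^{t''}\dot P\,\bigl(y(t')+Y\bigr)\,dt=\psi(\tau)P(t'')\Bigl(y(t')+\tfrac12Y(t'')\Bigr).$$

Since $y,A,d,r$ are bounded, it follows that

$$\Bigl|\psi(\tau)\,\frac1\ell\int_{I(\tau)}(A-\bar A)y\,dt\Bigr|\le C\bigl(d(\tau)+M(r(\tau)+\varepsilon)\bigr),$$

with $C$ independent of $\tau$ and $\varepsilon$. Integrate over $\tau$. As $\psi$ varies by $O(\ell)$ on a cell, we obtain $\int\psi(A-\bar A)y\,dt\to0$. Together with $\int d\,d\tau\to0$, this proves (12).

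By (8), $\psi b\le0$. Relations (5), (10) and (12) now give

$$0=\int_0^T\frac{d}{dt}(\psi y)\,dt\le-\frac{\sigma T}{\varepsilon}H+o(1)\le-cc_0+o(1).$$

This contradiction proves the theorem.

Theorem 3 becomes false if (9) is omitted. For $\dot y_1=u_1$, $\dot y_2=u_2$, $\dot v=1+y_1u_2$, $|u_i|\le1$, the trajectory $y=0$, $v=t$ is generated by only one generalized control. The nonzero solutions of (5), (8) are the positive multiples of $dv$, and they have $H>0$. But $W(t)=X$, so the trajectory is not optimal to first order.

First-order optimality does not imply optimality. In the following situation, however, the difference can be removed without changing $f$ or $\partial f/\partial x$ on the curve $\Gamma=x([0,T])$.

**Theorem 4.** *Let $U$ be compact, let $x(t)$ be injective, and let it be generated by a continuous control $u(t)$. Suppose that $G_t=f_{u(t)}$ has a multiplier with $H>0$ such that $\psi(t)W_0(t)=0$ and $\psi(t)\mathcal Z(t)=0$ for every $t$. Then there is a $C^1$ function $\chi\ge0$ near $\Gamma$, vanishing on $\Gamma$ together with its gradient, such that $x(t)$ is time-optimal for the system $\dot x=f(x,u)/(1+\chi(x))$ among the trajectories lying in a neighborhood of $\Gamma$.*

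*Proof.* Normalize $H=1$. Let $Q(s)$ be the compact convex set of pairs

$$b=(g-G_s)(x(s)),\qquad\beta=\psi(s)D(g-G_s)(x(s)),\qquad g\in\mathcal F.$$

We first show that for every $s$ and $\delta>0$ there is a $C^1$ function $V$, positively homogeneous of degree two, such that

$$\beta y-DV(y)b\le\delta|y|\qquad\text{for }(b,\beta)\in Q(s),\ y\in X. \tag{13}$$

For $g\in\mathcal F(s)$, the condition $\psi\mathcal Z=0$ makes $\beta$ a linear function of $b$. The condition $\psi W_0=0$ gives $\beta(b)b'=\beta(b')b$. Hence $\beta=b^{\mathsf T}\Sigma$ for some symmetric matrix $\Sigma$, and $V=\frac12y^{\mathsf T}\Sigma y$ serves for these pairs.

This part of $Q(s)$ is the last member of a finite chain $Q(s)=Q_0\supset Q_1\supset\cdots$. Here $Q_i=Q_{i-1}\cap\{\eta_ib=0\}$ for a covector $\eta_i$ with $\eta_ib\ge0$ on $Q_{i-1}$. Suppose (13) holds on $Q_i$. By compactness, its left side is at most $(2\delta+L\eta_ib)|y|$ on $Q_{i-1}$ for some $L>0$. The function

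$$V_1(y)=L\,(\eta_iy)\sqrt{|y|^2+(\eta_iy)^2/\kappa^2}$$

satisfies $DV_1(y)b\ge L|y|\,\eta_ib-L\kappa|y||b|$ whenever $\eta_ib\ge0$. For small $\kappa>0$, the function $V+V_1$ therefore satisfies (13) on $Q_{i-1}$, with $3\delta$ in place of $\delta$. Induction proves the assertion.

The set $Q(s)$ depends continuously on $s$. A partition of unity thus gives, for each $\delta$, a $C^1$ function $V(s,y)$ that satisfies (13) for all $s\in[0,T]$ and has $\partial V/\partial s=O(|y|^2)$.

Extend $x$ and $\psi$ slightly beyond $[0,T]$ as $C^1$ functions. Near $\Gamma$, the equation $\psi(s)(\xi-x(s))=0$ defines a $C^1$ function $s(\xi)$ with $s(x(t))=t$. Put $y=\xi-x(s)$. Consider a trajectory of (1) at an instant when $0\le s\le T$. Let $(b,\beta)\in Q(s)$ correspond to its control, and put $a=-\psi(s)b\ge0$. Differentiation gives

$$\dot s=1-a+\beta y+O(a|y|)+o(|y|),\qquad\dot y=b+O(a+|y|).$$

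By (13), $\frac{d}{dt}(s-V)\le1+2\delta|y|$ as soon as $|y|$ is small enough, depending on $\delta$.

Let the trajectory go from $x_0$ to $x_1$ in time $T'<T$, and put $m=\max|y|$. Integrate the last inequality over an interval $[t',t'']$ on which $s$ passes from $0$ to $T$ within $[0,T]$. Since $|y(t')|\le Ct'$ and $|y(t'')|\le C(T'-t'')$, the two boundary values of $|V|$ are at most $t'$ and $T'-t''$ when $m$ is small. As $\delta$ is arbitrary,

$$T-T'\le\omega(m)\int_0^{T'}|y|\,dt$$

for small $m$, where $\omega$ is continuous and nondecreasing and $\omega(0)=0$.

The function $y$ is uniformly Lipschitz and $y(0)=0$, so the integral is at least a positive constant times $m^2$. For small $m$, the instants at which $|y|<m^3$ contribute at most half of it. Hence

$$T-T'\le\int_0^{T'}2|y|\,\omega(|y|^{1/3})\,dt\le\int_0^{T'}\chi\,dt,\qquad\text{where }\ \chi=2\int_0^{2|y|}\omega(r^{1/3})\,dr.$$

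The function $\chi$ has the required properties. The modified system traverses the same curve in time $\int_0^{T'}(1+\chi)\,dt\ge T$. For $T'\ge T$ this inequality is obvious. The theorem is proved.

If $\mathcal F(t)$ does not depend on $t$ and $\mathcal Z(t)=0$, the two pointwise assumptions of Theorem 4 follow from (9) by continuity. This is the case for a system affine in the control, with linearly independent control fields, whose control stays in the relative interior of one face of a compact convex set $U$. For such a simple arc, with a continuous control and $H>0$, the values of $f$ and $\partial f/\partial x$ on $\Gamma$ can yield no necessary condition for local optimality beyond Theorem 2.

Several of the ideas used above come from earlier work. The scheme of a convex cone followed by separation is that of ⁽¹⁾. The production of brackets by rapid oscillations goes back to Kurzweil and Jarník ⁽¹⁰⁾, and the choice of trigonometric variations subject to linear constraints follows the index arguments of ⁽⁵⁾. Maximum principles for all representations of one trajectory, without brackets, were studied by Kaśkosz and Łojasiewicz ⁽¹¹⁾ and by Avakov and Magaril-Il'yaev ⁽¹²⁾. The view of the classical principle as a stationarity condition, for variations of the control that are small in the integral norm, belongs to Milyutin's school ⁽¹³⁾. Relation (11) is a version, for faces, of a theorem of Visintin ⁽¹⁴⁾.

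REFERENCES CITED

1. V. G. Boltyanskii, *DAN*, **119**, No. 6, 1070 (1958).
2. R. V. Gamkrelidze, *Principles of Optimal Control Theory*, Plenum, 1978.
3. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995, Theorem 18.1.
4. B. S. Goh, *SIAM J. Control*, **4**, 716 (1966).
5. A. A. Agrachev, A. V. Sarychev, *Ann. Inst. H. Poincaré, Anal. Non Linéaire*, **13**, No. 6, 635 (1996).
6. H. Frankowska, D. Tonon, The Goh necessary optimality conditions for the Mayer problem with control constraints, *Proc. 52nd IEEE Conf. on Decision and Control* (2013).
7. F. Angrisani, F. Rampazzo, arXiv:2308.06867 (2023); arXiv:2505.00790 (2025).
8. M. S. Aronna, M. Motta, F. Rampazzo, arXiv:1903.06109 (2019); *SIAM J. Control Optim.*, **58**, 814 (2020).
9. J. M. Ball, *Lecture Notes in Physics*, **344**, 207 (1989).
10. J. Kurzweil, J. Jarník, *Z. Angew. Math. Phys.*, **38**, 241 (1987).
11. B. Kaśkosz, S. Łojasiewicz, Jr., *Nonlinear Anal.*, **9**, 109 (1985).
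12. E. R. Avakov, G. G. Magaril-Il'yaev, *Sb. Math.*, **211**, No. 6, 750 (2020).
13. A. A. Milyutin, N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Amer. Math. Soc., 1998.
14. A. Visintin, *Comm. Partial Differential Equations*, **9**, 439 (1984).
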